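\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Sharp and minimax rates for indirect\\ multivariate response linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy of the indirect estimators of Molstad and Rothman, which obtain a multivariate regression coefficient matrix from a fitted regression of the predictors on the responses. Their spectral norm bound deteriorates polynomially as the signal grows. Under weaker conditions, we find the exact order of the worst-case error. This improves every term of their bound for strong signals and corrects it for weak signals. When the precision matrices have bounded eigenvalues, we show that the error decreases as the signal grows, and we find the sharp weight of each plug-in error. We then obtain the minimax rate for the forward coefficient matrix under sparse and under reduced rank inverse regression, with both precision matrices unknown. These rates hold at every signal strength and have no logarithmic gap. Indirect estimators attain them whenever it is possible to improve on the rate of the zero estimator.
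\end{abstract}

\section{Introduction}
A regression with $q$ responses and $p$ predictors is commonly described by the linear model
$$
Y_i=\mu_*+\beta_*'x_i+\varepsilon_i,\qquad i=1,\ldots,n,
$$
where $\beta_*\in\mathbb{R}^{p\times q}$ is to be estimated. Least squares is unreliable in high dimensions. Most alternatives place structure on $\beta_*$ itself, such as sparsity (Rothman et al., 2010), low rank (Izenman, 1975), or both (Ma et al., 2014).

Molstad and Rothman (2015) placed the structure on the inverse regression instead. They expressed $\beta_*$ through the inverse regression's coefficient matrix $\eta_*$, its error precision matrix $\Omega_*$, and the response precision matrix $\Theta_*$, and they substituted an estimator for each. Suppose that these three estimators have spectral norm errors $O_P(a_n)$, $O_P(b_n)$ and $O_P(c_n)$, and that the eigenvalues of $\Theta_*$ are bounded away from zero. Their Proposition 2 states that
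\begin{equation}\label{old}
\|\hat\beta-\beta_*\|=O_P\left(a_n\|\eta_*\|^2\|\Omega_*\|^2+b_n\|\eta_*\|^3\|\Omega_*\|+c_n\|\eta_*\|\,\|\Omega_*\|\right),
\end{equation}
provided that
\begin{equation}\label{oldcond}
a_n\|\eta_*\|\,\|\Omega_*\|+b_n\|\eta_*\|^2+c_n\to0 .
\end{equation}
When many predictors carry information about the responses, $\|\eta_*\|$ diverges. The bound \eqref{old} is then weak, and \eqref{oldcond} may fail.

We give three improvements, each with a matching lower bound. Proposition \ref{general} replaces \eqref{old} by the best possible bound in the same quantities, and replaces \eqref{oldcond} by $c_n\to0$. Proposition \ref{pointwise} gives the order of the error at an individual $\eta_*$, and shows that a strong signal helps. Proposition \ref{minimax} shows that the resulting rates cannot be improved by any estimator, indirect or otherwise, in sparse and in reduced rank inverse regression models.

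\section{The class of indirect estimators of $\beta_*$}
\subsection{Class definition}
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the largest absolute column sum, $|\cdot|_\infty$ for the largest absolute entry, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $\varphi_{\min}(\cdot)$ for the smallest eigenvalue. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors.

The data are $n$ independent copies of $(X,Y)$, where
$$
Y\sim N_q(0,\Theta_*^{-1}),\qquad (X|Y=y)\sim N_p(\eta_*'y,\Delta_*),\qquad \Omega_*=\Delta_*^{-1}.
$$
Unknown means can be removed by an orthogonal transformation of the sample, at the cost of one observation. The marginal covariance of $X$ is $\Sigma_{*XX}=\Delta_*+\eta_*'\Theta_*^{-1}\eta_*$. The forward regression has error covariance $\Sigma_{*E}=(\Theta_*+\eta_*\Omega_*\eta_*')^{-1}$ and coefficient matrix $\beta_*=\Omega_*\eta_*'\Sigma_{*E}$.

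We call $(\eta,\Omega,\Theta)$ a \emph{triple} if $\eta\in\mathbb{R}^{q\times p}$ and both $\Omega$ and $\Theta$ are symmetric and positive definite. An estimated triple defines the indirect estimator
\begin{equation}\label{est}
\hat\beta=\hat\Omega\hat\eta'\hat\Sigma_E,\qquad \hat\Sigma_E=(\hat\Theta+\hat\eta\hat\Omega\hat\eta')^{-1}.
\end{equation}
Bounding the three factors of $\hat\beta$ separately loses the cancellation among them. The following identity retains it.

\begin{prop}\label{identity}
For any true and estimated triples, with $\hat\Delta=\hat\Omega^{-1}$,
\begin{equation}\label{id}
\hat\beta-\beta_*=\Sigma_{*XX}^{-1}(\hat\eta-\eta_*)'\hat\Sigma_E-\beta_*(\hat\eta-\eta_*)\hat\beta
-\Sigma_{*XX}^{-1}(\hat\Delta-\Delta_*)\hat\beta-\beta_*(\hat\Theta-\Theta_*)\hat\Sigma_E .
\end{equation}
\end{prop}
All proofs are in Appendix \ref{proofs}.

\subsection{Related work}
The class \eqref{est} is due to Molstad and Rothman (2015). Their paper appeared in \emph{Biometrika} in 2016; our comparisons refer to the arXiv text. Cook et al.\ (2012, 2013) had shown that an abundant signal benefits inverse regression methods when the response is univariate. Devijver and Perthame (2020) derived asymptotic Normality and prediction regions for multivariate responses when $\Delta_*$ is diagonal. We know of no earlier lower bounds for \eqref{est}, or minimax rates for $\beta_*$ in the models of Section \ref{examples}.

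The matrix $\beta_*'$ is also a Kalman gain and a Tikhonov regularized inverse. Its continuity in the prior covariance was studied by Kwiatkowski and Mandel (2015), and condition numbers for Tikhonov regularization were given by Chu et al.\ (2011). Holler (2021) studied its estimation by least squares, and Alberti et al.\ (2021) studied its estimation when $\eta_*$ is known. We prove Proposition \ref{identity} with the classical augmented matrix of least squares (Bj\"orck, 1996), and we handle rank constraints with the projection argument of Wedin (1973).

Our minimax lower bound uses the two-directional construction of Cai and Zhou (2012), which Cai et al.\ (2016) applied to sparse precision matrices. Lemma \ref{two} is a version of their argument. The additional work is to transfer it to $\beta_*$ with the correct power of the signal strength.

\section{Convergence rate analysis}\label{rates}
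We study the largest error of \eqref{est} over estimated triples that satisfy
\begin{equation}\label{errors}
\|\hat\eta-\eta_*\|\le a,\qquad\|\hat\Omega-\Omega_*\|\le b,\qquad\|\hat\Theta-\Theta_*\|\le c .
\end{equation}
The results in this section are deterministic, so they apply to any plug-in estimators and do not use Normality. The first involves only the quantities that appear in \eqref{old}.

\begin{prop}\label{general}
Let $K,w>0$, let $L,a,b\ge0$, let $0\le c\le K/2$, and set $h=Lw^{1/2}$. Consider all true and estimated triples that satisfy $\|\eta_*\|\le L$, $\|\Omega_*\|\le w$, $\varphi_{\min}(\Theta_*)\ge K$ and \eqref{errors}. For every $p\ge2$ and $q\ge1$,
$$
\sup\|\hat\beta-\beta_*\|\asymp\min\left\{a(w+b)+bL(1+h)+c\,w^{1/2}\min(1,h),\ (w+b)^{1/2}\right\},
$$
with constants that depend only on $K$. The upper bound also holds for $p=1$.
\end{prop}

Take $L=\|\eta_*\|$ and $w=\|\Omega_*\|$. Under the assumptions of Molstad and Rothman (2015), with \eqref{oldcond} weakened to $c_n\to0$, Proposition \ref{general} gives
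\begin{equation}\label{new}
\|\hat\beta-\beta_*\|=O_P\left\{a_n(w+b_n)+b_nL(1+h)+c_nw^{1/2}\min(1,h)\right\}.
\end{equation}
In this notation the rate in \eqref{old} is $a_nwh^2+b_nLh^2+c_nw^{1/2}h$. If $h\ge1$ and \eqref{oldcond} holds, then $b_n=o(w)$, so \eqref{new} improves the three terms by factors of order $h^2$, $h$ and $h$.

When $h\to0$, the bound \eqref{old} can fail. Let $p=q=1$, $\Omega_*=\Theta_*=1$ and $\eta_*\to0$, and use the sample estimators, so that $a_n=b_n=c_n=n^{-1/2}$. Then \eqref{old} asserts an error of $o_P(n^{-1/2})$. However, $\hat\beta$ is the least squares slope, and $n^{1/2}(\hat\beta-\beta_*)$ converges in distribution to $N(0,1)$.

The growth in $L$ that remains in Proposition \ref{general} comes from ill-conditioned precision matrices. Without them, a strong signal reduces the error. For an integer $1\le r\le\min(p,q)$, define
$$
\nu_X=\begin{cases}2,&r=p,\\0,&r<p,\end{cases}\qquad\qquad
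\nu_Y=\begin{cases}2,&r=q,\\0,&r<q.\end{cases}
$$

\begin{prop}\label{pointwise}
Fix a true triple such that the eigenvalues of $\Omega_*$ and $\Theta_*$ lie in $[1/M,M]$ and $\rank(\eta_*)\le r$. Set $T=1+\sigma_r(\eta_*)$, and let $a\le T/2$ and $b,c\le1/(2M)$. Then $\|\beta_*\|\lesssim1/T$, and over all estimated triples that satisfy \eqref{errors} and $\rank(\hat\eta)\le r$,
\begin{equation}\label{pw}
\sup\|\hat\beta-\beta_*\|\lesssim\frac{a}{T^2}+\|\beta_*\|\left(\frac{b}{T^{\nu_X}}+\frac{c}{T^{\nu_Y}}\right).
\end{equation}
The reverse inequality also holds, except possibly when $r=p=q$ and $1/(2M)<\sigma_r(\eta_*)<2M$. All constants depend only on $M$.
\end{prop}

The choice $r=\min(p,q)$ imposes no rank constraint. Hence, with bounded eigenvalues and consistent plug-ins, the rate $O_P(a_n+b_n+c_n)$ holds for every $\eta_*$, whereas \eqref{old} gives it only for bounded $\|\eta_*\|$. When $T$ grows, the three errors are discounted at different rates, so the slowest plug-in need not determine the rate of $\hat\beta$. The estimator $\hat\eta$ need not even be consistent. Some exception to the lower bound is necessary, because the scalar function $\eta/(1+\eta^2)$ is stationary at $\eta=1$.

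\section{Example estimators and their optimality}\label{examples}
The lower bounds in Section \ref{rates} concern the formula \eqref{est} under unfavorable plug-in errors. We now compare indirect estimators with all estimators.

Fix $M\ge2$ and $\gamma\in(0,1)$, and let $N=p+q$. In both models below, $\Omega_*$ and $\Theta_*$ are unknown and have eigenvalues in $[1/M,M]$. Each row of $\Omega_*$ has at most $d\ge1$ nonzero off-diagonal entries, and each row of $\Theta_*$ has at most $k\ge1$. We assume that $\sigma_r(\eta_*)\ge\tau$, where $\tau\ge0$ is arbitrary. We do not bound $\|\eta_*\|$, and $\beta_*$ may be dense. The constants $\kappa$ and $C_0$ are those of Proposition \ref{minimax}.

Let $\mathbb{X}$ and $\mathbb{Y}$ be the data matrices, $S_{YY}=\mathbb{Y}'\mathbb{Y}/n$ and $S_{YX}=\mathbb{Y}'\mathbb{X}/n$. Let $\mathcal{D}_\lambda(G,H)$ be the matrix whose $j$th column is
$$
\argmin_x\left\{\|x\|_1:|Gx-H_{\cdot j}|_\infty\le\lambda\right\},
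$$
or zero if the constraint is infeasible. This is the Dantzig selector (Cand\`es and Tao, 2007), and with $H=I$ it is the precision matrix estimator of Cai et al.\ (2011). Adapting the symmetrization of Yuan (2010), let $\Pi(G)$ be a matrix nearest to $G$ in $\|\cdot\|_1$ among symmetric matrices with eigenvalues in $[1/M,M]$. Both are computed by convex programming.

\subsection{Sparse inverse regression}\label{sparse}
Here $r=\min(p,q)$, and $\eta_*$ has at most $s\ge2$ nonzero entries in each column and at most $t\ge2$ in each row. We assume that
\begin{equation}\label{condS}
\max(s,d,k)^2\le\min(p,q)N^{-\gamma},\qquad st\le pN^{-\gamma},\qquad (sd^{1/2}+d+k)\log N\le\kappa n^{1/2}.
\end{equation}
These conditions allow $p$, $q$ and $t$ to exceed $n$.

Set $\lambda=C_0(n^{-1}\log N)^{1/2}$, $\tilde\Theta=\mathcal{D}_\lambda(S_{YY},I)$ and $\tilde\eta=\mathcal{D}_\lambda(S_{YY},S_{YX})$. We apply the bias correction of Zhang and Zhang (2014) and van de Geer et al.\ (2014),
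$$
\check\eta=\tilde\eta+\tilde\Theta'(S_{YX}-S_{YY}\tilde\eta),
$$
and form $\hat\eta$ by setting to zero each entry of $\check\eta$ of magnitude at most $2\lambda$. As in Cai et al.\ (2013), we estimate $\Omega_*$ from the residual covariance $\hat S=(\mathbb{X}-\mathbb{Y}\tilde\eta)'(\mathbb{X}-\mathbb{Y}\tilde\eta)/n$. The indirect estimator is \eqref{est} with this $\hat\eta$, $\hat\Omega=\Pi\{\mathcal{D}_{2\lambda}(\hat S,I)\}$ and $\hat\Theta=\Pi(\tilde\Theta)$.

\subsection{Reduced rank inverse regression}\label{lowrank}
Here $\rank(\eta_*)\le r$ for a given $1\le r\le\min(p,q)$. We assume that
\begin{equation}\label{condR}
d^2\le p^{1-\gamma},\qquad k^2\le q^{1-\gamma},\qquad q\le n/2,\qquad d\log(2p)+k\log(2q)\le\kappa n^{1/2}.
\end{equation}
Let $\tilde\eta=S_{YY}^{-1}S_{YX}$, and form $\hat\eta$ by keeping the first $r$ terms of its singular value decomposition. Set $\hat S=(\mathbb{X}-\mathbb{Y}\tilde\eta)'(\mathbb{X}-\mathbb{Y}\tilde\eta)/(n-q)$ and $\lambda_m=C_0\{n^{-1}\log(2m)\}^{1/2}$. The indirect estimator is \eqref{est} with this $\hat\eta$, $\hat\Omega=\Pi\{\mathcal{D}_{\lambda_p}(\hat S,I)\}$ and $\hat\Theta=\Pi\{\mathcal{D}_{\lambda_q}(S_{YY},I)\}$.

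\subsection{Minimax rates}
Let $a_n=(n^{-1}st\log N)^{1/2}$ in the sparse model and $a_n=(N/n)^{1/2}$ in the reduced rank model. In both, let $b_n=d\{n^{-1}\log(2p)\}^{1/2}$, $c_n=k\{n^{-1}\log(2q)\}^{1/2}$ and
\begin{equation}\label{rate}
R_n=\frac{\min(a_n,1+\tau)}{(1+\tau)^2}+\frac{b_n}{(1+\tau)^{1+\nu_X}}+\frac{c_n}{(1+\tau)^{1+\nu_Y}} .
\end{equation}

\begin{prop}\label{minimax}
Let $\alpha\in(0,1)$. There are positive constants $\kappa,C_0,C_1,C_2$, depending only on $(M,\gamma,\alpha)$, such that the following statements hold for every $\tau\ge0$, both in the sparse model under \eqref{condS} and in the reduced rank model under \eqref{condR}. Suprema are over the true triples in the model.
\begin{enumerate}
\item[(i)] Every estimator $\tilde\beta$ satisfies $\sup\Pr(\|\tilde\beta-\beta_*\|\ge R_n/C_1)\ge1/4$.
\item[(ii)] If $C_2a_n\le1+\tau$, then the indirect estimator satisfies $\sup\Pr(\|\hat\beta-\beta_*\|>C_1R_n)\le\alpha$. Otherwise the zero estimator satisfies this bound.
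\end{enumerate}
\end{prop}

Thus $R_n$ is the minimax rate. The two indirect estimators do not use $\tau$, $s$, $t$, $d$ or $k$, although their tuning depends on $M$. We make no optimality claim for the cross-validated estimators of Molstad and Rothman (2015).

As an illustration, take the reduced rank model with $r=q$ fixed, $\tau=p^{1/2}$ and $p/n\to\infty$. Then $a_n\to\infty$ and \eqref{oldcond} fails. The indirect estimator nevertheless attains the minimax rate, which is $d\{\log p/(np)\}^{1/2}$.

The rate can also change abruptly at $p=q$. In the sparse model with $s$, $t$ and $k$ bounded and $\tau\ge d$, it is $\tau^{-2}(n^{-1}\log N)^{1/2}$ when $p=q$, but $d\tau^{-1}(n^{-1}\log N)^{1/2}$ when $p=q+1$. One extra predictor creates a linear combination of $X$ that carries no signal but can be used to cancel noise, and its best use depends on $\Omega_*$. Our construction for this case uses the absence of an upper bound on $\|\eta_*\|$.

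\appendix
\section{Appendix}
\subsection{Proofs}\label{proofs}
For a triple $(\eta,\Omega,\Theta)$ we write
$$
A=\eta',\quad\Delta=\Omega^{-1},\quad P=(\Delta+A\Theta^{-1}A')^{-1},\quad V=(\Theta+A'\Omega A)^{-1},\quad\beta=\Omega AV .
$$
Stars and hats refer to the true and estimated triples, so $P_*=\Sigma_{*XX}^{-1}$ and $\hat V=\hat\Sigma_E$. Bars refer to the intermediate triple $(\eta_*,\hat\Omega,\hat\Theta)$.

\begin{proof}[Proof of Proposition \ref{identity}]
Since $P^{-1}\Omega A=A\Theta^{-1}V^{-1}$, we also have $\beta=PA\Theta^{-1}$. Multiplication, using both expressions for $\beta$, shows that
$$
\mathcal{W}=\begin{pmatrix}\Delta&A\\A'&-\Theta\end{pmatrix}\qquad\text{has inverse}\qquad\begin{pmatrix}P&\beta\\\beta'&-V\end{pmatrix}.
$$
The upper right block of $\hat{\mathcal{W}}^{-1}-\mathcal{W}_*^{-1}=-\mathcal{W}_*^{-1}(\hat{\mathcal{W}}-\mathcal{W}_*)\hat{\mathcal{W}}^{-1}$ is \eqref{id}.
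\end{proof}

Define $f(Z)=Z(I+Z'Z)^{-1}$. This map preserves singular vectors and sends each singular value $z$ to $f(z)=z/(1+z^2)$. With $Z=\Omega^{1/2}A\Theta^{-1/2}$,
\begin{equation}\label{white}
\beta=\Omega^{1/2}f(Z)\Theta^{-1/2},\quad P=\Omega^{1/2}(I+ZZ')^{-1}\Omega^{1/2},\quad V=\Theta^{-1/2}(I+Z'Z)^{-1}\Theta^{-1/2}.
\end{equation}
When all precision matrices are the identity, \eqref{id} becomes
\begin{equation}\label{fid}
f(Z_2)-f(Z_1)=(I+Z_1Z_1')^{-1}E(I+Z_2'Z_2)^{-1}-f(Z_1)E'f(Z_2),\qquad E=Z_2-Z_1 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{general}]
Dividing both precision matrices by $K$ does not change $\beta$, so we may take $K=1$.

\emph{Upper bound.} We have $\varphi_{\min}(\hat\Theta)\ge1/2$ and $\|f(Z)\|\le\min(1/2,\|Z\|)$. Thus \eqref{white} gives
$$
\|\beta_*\|\le w^{1/2}\min(1,h),\qquad\|\bar\beta\|,\|\hat\beta\|\le(w+b)^{1/2},\qquad\|\bar V\|,\|\hat V\|\le2,\qquad\|\bar P\|\le w+b .
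$$
In particular $\|\hat\beta-\beta_*\|\le2(w+b)^{1/2}$. Apply \eqref{id} to the true and intermediate triples. Using $\Delta_*-\hat\Delta=\Delta_*(\hat\Omega-\Omega_*)\hat\Delta$, $P_*\Delta_*=I-\beta_*A_*'$ and $\hat\Delta\bar\beta=A_*\bar V$, we obtain
$$
\bar\beta-\beta_*=(I-\beta_*A_*')(\hat\Omega-\Omega_*)A_*\bar V-\beta_*(\hat\Theta-\Theta_*)\bar V .
$$
Its norm is at most $2bL(1+h)+2cw^{1/2}\min(1,h)$. Applying \eqref{id} to the intermediate and estimated triples gives $\|\hat\beta-\bar\beta\|\le3a(w+b)$.

\emph{Lower bound.} We use four examples with one response, at most two predictors, and $\Theta_*=1$. They extend to larger dimensions by padding $\eta_*$ with zeros and adding diagonal blocks to the precision matrices. An estimate that is not specified equals its target.
\begin{enumerate}
\item Let $\eta_*=0$, $\Omega_*=w$, $\hat\Omega=w+b$ and $\hat\eta=\min\{a,(w+b)^{-1/2}\}$. The error is at least $\min\{a(w+b),(w+b)^{1/2}\}/2$.
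\item Let $\eta_*=\min(L,w^{-1/2})$, $\Omega_*=w$ and $\hat\Theta=1+c$. The error is at least $cw^{1/2}\min(1,h)/5$.
\item Let $\eta_*=\min(L,b^{-1/2})$, $\Omega_*=\epsilon$ and $\hat\Omega=\epsilon+b$. As $\epsilon\downarrow0$, the limiting error is at least $\min(bL,b^{1/2})/2$.
\item If $h\ge1$, let $\eta_*=2^{-1/2}(w^{-1/2},L)$, $\Omega_*=\diag(w,\epsilon)$ and $\hat\Omega=\diag(w,\epsilon+b)$. As $\epsilon\downarrow0$, the error in the first coordinate tends to $(2w)^{1/2}\{1/3-1/(3+bL^2)\}\gtrsim w^{1/2}\min(bL^2,1)$.
\end{enumerate}
If $bL^2\le1$, the last two examples give the order $bL(1+h)$. If $bL^2>1$, they give the order $(w+b)^{1/2}$, because $w>b$ then implies $h>1$. Combining this with the first two examples proves the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pointwise}]
All precision matrices involved have eigenvalues in $[1/(2M),2M]$, so $\sigma_j(Z)\asymp\sigma_j(A)$ for each of the three triples. Since $f(z)\asymp\min(z,1/z)$ for $z>0$, \eqref{white} gives
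\begin{equation}\label{sizes}
\|\bar\beta\|\asymp\|\beta_*\|\lesssim T^{-1},\qquad\|P_*\|\asymp T^{-\nu_X},\qquad\|\bar V\|\asymp\|V_*\|\asymp T^{-\nu_Y}.
\end{equation}

\emph{Upper bound.} We have $\|\hat\Delta-\Delta_*\|\le2M^2b$. By \eqref{id} and \eqref{sizes},
$$
\|\bar\beta-\beta_*\|\lesssim\|\beta_*\|(bT^{-\nu_X}+cT^{-\nu_Y}).
$$
Next, $\|\hat\beta-\bar\beta\|\lesssim\|f(\hat Z)-f(\bar Z)\|$, and $E=\hat Z-\bar Z$ satisfies $\|E\|\lesssim a$. Weyl's inequality gives $1+\sigma_r(\hat A)\ge T/2$. Both $\bar Z$ and $\hat Z$ have rank at most $r$, so each of their nonzero singular values $z$ satisfies $1+z\gtrsim T$. Take $Z_1=\bar Z$ and $Z_2=\hat Z$ in \eqref{fid}. The second term has norm $\lesssim aT^{-2}$.

For the first term, let $Q_1$ and $Q_2$ project orthogonally onto the column space of $\bar Z$ and the row space of $\hat Z$. Then $(I-Q_1)E(I-Q_2)=0$, so $E=Q_1E+(I-Q_1)EQ_2$. Also
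$$
\|(I+\bar Z\bar Z')^{-1}Q_1\|\lesssim T^{-2},\qquad\|Q_2(I+\hat Z'\hat Z)^{-1}\|\lesssim T^{-2}.
$$
Hence the first term also has norm $\lesssim aT^{-2}$, which proves \eqref{pw}.

\emph{Lower bound.} We change one parameter at a time. Let $Q$ be a symmetric orthogonal matrix that sends a leading left singular vector of $\beta_*$ to a leading eigenvector of $P_*$. Set $\hat\Delta=\Delta_*+\delta Q$ with $\delta=b/(2M^2)$, so that $\|\hat\Omega-\Omega_*\|\le b$. By \eqref{id},
$$
(I+\delta P_*Q)(\hat\beta-\beta_*)=-\delta P_*Q\beta_* .
$$
Since $\delta\|P_*\|\le1$, the error is at least $\delta\|P_*\|\,\|\beta_*\|/2$. Similarly, set $\hat\Theta=\Theta_*+cQ$, with a symmetric orthogonal $Q$ such that $\|\beta_*QV_*\|=\|\beta_*\|\,\|V_*\|$. Exchanging the two triples in \eqref{id} gives $(\hat\beta-\beta_*)(I+cQV_*)=-c\beta_*QV_*$, so the error is at least $c\|\beta_*\|\,\|V_*\|/2$. By \eqref{sizes}, these two errors have the orders of the last two terms in \eqref{pw}.

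Finally, write $Z_*=\sum_{j\le r}z_ju_jv_j'$ for a singular value decomposition, and set $z=z_r$ and $\delta=a/M\le(1+z)/2$. A change in $Z_*$ of norm at most $\delta$ changes $\eta_*$ by at most $a$. If $z\notin(1/2,2)$, replace $z$ by $x=z\pm\delta$, choosing the sign so that $|1-xz|\ge|1-z^2|\ge3(1+z^2)/5$. The change in $f(Z_*)$ has norm
$$
|f(x)-f(z)|=\frac{\delta|1-xz|}{(1+x^2)(1+z^2)}\gtrsim aT^{-2}.
$$
If $z\in(1/2,2)$, then $1/(2M)<\sigma_r(\eta_*)<2M$, so outside the excluded case $r<p$ or $r<q$. When $r<p$, replace $u_r$ by a unit vector that is orthogonal to $u_1,\ldots,u_{r-1}$ and at distance $\delta/2$ from $u_r$. This changes $Z_*$ by $z\delta/2\le\delta$ and changes $f(Z_*)$ by $f(z)\delta/2\ge\delta/5$. When $r<q$, do the same with $v_r$. In every case the rank remains at most $r$, and \eqref{white} gives an error $\gtrsim aT^{-2}$.
\end{proof}

The upper bound in Proposition \ref{minimax} uses a standard property of the Dantzig selector; see Bickel et al.\ (2009) for arguments of this kind.

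\begin{lemma}\label{dantzig}
Let $\Gamma$ be symmetric with $\varphi_{\min}(\Gamma)\ge1/M$, and let each column of $B$ have at most $u$ nonzero entries. If $|G-\Gamma|_\infty\le\lambda$, $|GB-H|_\infty\le\lambda$ and $8Mu\lambda\le1$, then $\|\mathcal{D}_\lambda(G,H)-B\|_1\le16Mu\lambda$.
\end{lemma}
\begin{proof}
Let $x$ be a column of the difference. The corresponding column of $B$ is feasible, so $|Gx|_\infty\le2\lambda$. By minimality, the $\ell_1$ norm of $x$ off the support of that column is at most its $\ell_1$ norm on the support. Hence $\|x\|_1\le2u^{1/2}\|x\|$, and
$$
\|x\|_1^2/(4Mu)\le x'\Gamma x\le2\lambda\|x\|_1+\lambda\|x\|_1^2 .
$$
The claim follows from $\lambda\le1/(8Mu)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{minimax}(ii)]
We choose $C_0$ large and then $\kappa$ small. We use Bernstein's inequality in the following form (Vershynin, 2018, Sections 2.7--2.8). If $\zeta_1,\zeta_2$ are centered and jointly Normal with variances at most $M$, then the average of $n$ independent copies of $\zeta_1\zeta_2$ differs from its mean by more than $x\le M$ with probability at most $2\exp(-c_0nx^2/M^2)$, where $c_0>0$ is absolute. We also use that, for symmetric $B$ with eigenvalues in $[1/M,M]$,
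\begin{equation}\label{proj}
\|\Pi(G)-B\|\le\|\Pi(G)-B\|_1\le2\|G-B\|_1 .
\end{equation}

\emph{Sparse model.} Let $\mathcal{E}=\mathbb{X}-\mathbb{Y}\eta_*$, $S_{Ye}=\mathbb{Y}'\mathcal{E}/n$ and $S_{ee}=\mathcal{E}'\mathcal{E}/n$. Bernstein's inequality applies to each entry of
$$
S_{YY}-\Theta_*^{-1},\quad S_{YY}\Theta_*-I,\quad S_{Ye},\quad\Theta_*S_{Ye},\quad S_{ee}-\Delta_*,\quad S_{ee}\Omega_*-I .
$$
By a union bound, all these entries have magnitude at most $\lambda$ with probability at least $1-\alpha$. We work on this event. By \eqref{condS}, $(sd^{1/2}+d+k)\lambda\le C_0\kappa$, which is as small as needed below.

Let $D=\tilde\eta-\eta_*$. Lemma \ref{dantzig} gives $\|D\|_1\le16Ms\lambda$ and $\|\tilde\Theta-\Theta_*\|_1\le16M(k+1)\lambda$. From
$$
\check\eta-\eta_*=\Theta_*S_{Ye}+(\tilde\Theta-\Theta_*)'S_{Ye}+(I-S_{YY}\tilde\Theta)'D
$$
we obtain $|\check\eta-\eta_*|_\infty\le\lambda(1+\|\tilde\Theta-\Theta_*\|_1+\|D\|_1)\le2\lambda$. So $\hat\eta-\eta_*$ vanishes off the support of $\eta_*$, and its entries have magnitude at most $4\lambda$. The inequality $\|B\|^2\le\|B\|_1\|B'\|_1$ gives $\|\hat\eta-\eta_*\|\le4\lambda(st)^{1/2}$.

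Next, $\hat S-S_{ee}=D'S_{YY}D-D'S_{Ye}-S_{Ye}'D$ and $|S_{YY}D|_\infty\le2\lambda$, so $|\hat S-S_{ee}|_\infty\le64Ms\lambda^2$. Since $\|\Omega_*\|_1\le M(d+1)^{1/2}$, both $|\hat S-\Delta_*|_\infty$ and $|\hat S\Omega_*-I|_\infty$ are at most $2\lambda$. Under \eqref{condS}, $\log N\asymp\log(2p)\asymp\log(2q)$. Lemma \ref{dantzig} and \eqref{proj} now yield
\begin{equation}\label{plug}
\|\hat\eta-\eta_*\|\le Ca_n,\qquad\|\hat\Omega-\Omega_*\|\le Cb_n,\qquad\|\hat\Theta-\Theta_*\|\le Cc_n,
\end{equation}
where $C$ does not depend on $\kappa$.

\emph{Reduced rank model.} Given $\mathbb{Y}$, the matrix $\tilde\eta-\eta_*$ is distributed as $(\mathbb{Y}'\mathbb{Y})^{-1/2}G\Delta_*^{1/2}$, where $G$ has independent standard Normal entries. For $i\ge j$, all singular values of an $i$ by $j$ standard Normal matrix are within $j^{1/2}+x$ of $i^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to $G$ or $G'$, and to $\mathbb{Y}\Theta_*^{1/2}$. Since $q\le n/2$ and $n\ge\kappa^{-2}$, we obtain $\|\tilde\eta-\eta_*\|\lesssim a_n$ with probability at least $1-\alpha/2$. Also $\|\hat\eta-\eta_*\|\le2\|\tilde\eta-\eta_*\|$, because $\hat\eta$ is a best approximation to $\tilde\eta$ of rank at most $r$.

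The matrix $(n-q)\hat S$ is Wishart with $n-q\ge n/2$ degrees of freedom and scale $\Delta_*$. With probability at least $1-\alpha/2$, Bernstein's inequality bounds the entries of $\hat S-\Delta_*$ and $\hat S\Omega_*-I$ by $\lambda_p$, and those of $S_{YY}-\Theta_*^{-1}$ and $S_{YY}\Theta_*-I$ by $\lambda_q$. Lemma \ref{dantzig} and \eqref{proj} again yield \eqref{plug}.

\emph{Conclusion.} Take $C_2=2C$, and take $\kappa$ small enough that $Cb_n,Cc_n\le1/(2M)$. If $C_2a_n\le1+\tau$, then Proposition \ref{pointwise} applies on the event \eqref{plug} with $T\ge1+\tau$, and gives $\|\hat\beta-\beta_*\|\lesssim R_n$. Otherwise $\|\beta_*\|\lesssim(1+\tau)^{-1}\lesssim R_n$.
\end{proof}

The lower bound requires two more lemmas. The first follows the construction of Cai and Zhou (2012) and Cai et al.\ (2016). We prove it because we need unequal row and column sparsities and a specified vector functional.

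\begin{lemma}\label{two}
Let $u,v$ be positive integers and let $x\ge\max(2,u^2)$. Set
$$
m_2=\lfloor x/2\rfloor,\quad m_1=\lceil m_2v/(2u)\rceil,\quad\ell=\log(1+m_2/u^2),\quad g=m_2^{-1/2}(1,\ldots,1)'\in\mathbb{R}^{m_2}.
$$
Suppose that $u\ell\le n^{1/2}$ and $0<\delta\le(uv\ell/n)^{1/2}/10$. We observe $n$ independent copies of $(U,W)$, where $(W|U)\sim N_{m_1}(BU,I)$ and either
\begin{enumerate}
\item[(a)] $U\sim N_{m_2}(0,I)$; or
\item[(b)] $\delta\le1/2$ and $U\sim N_{m_2}\{0,(I-B'B)^{-1}\}$, so that $(U,W)$ has precision matrix $\left(\begin{smallmatrix}I&-B'\\-B&I\end{smallmatrix}\right)$.
\end{enumerate}
There is a finite set $\mathcal{B}$ of matrices with $\|B\|\le\delta$, at most $u$ nonzero entries per row and at most $v$ per column, such that every possibly randomized estimator $\tilde y$ satisfies
$$
\max_{B\in\mathcal{B}}\Pr(\|\tilde y-Bg\|\ge\delta/8)\ge1/4 .
$$
\end{lemma}

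\begin{proof}
Set $\epsilon=\delta(uv)^{-1/2}$, so that $n\epsilon^2\le\ell/100$. Draw $\Lambda$ uniformly from the $m_1$ by $m_2$ binary matrices whose row sums equal $u$ and whose column sums are at most $v$. Any $m_1-1$ or fewer rows bring fewer than $m_2/2$ columns to their limit $v$. They leave at least $\lfloor m_2/2\rfloor+1\ge\lfloor u^2/4\rfloor+1\ge u$ columns available. So such matrices exist, and given the other rows, the support of any row is a uniform $u$-subset of more than $m_2/2$ available columns. Independently draw $\xi$ uniformly from $\{0,1\}^{m_1}$, and let $B=\epsilon\diag(\xi)\Lambda$. Then $\|B\|\le\epsilon(uv)^{1/2}=\delta$. Let $\mathcal{B}$ be the set of possible values of $B$.

Fix $i$, and condition on the other rows of $\Lambda$ and the other entries of $\xi$. Let $B_0$ be the value of $B$ when $\xi_i=0$, and let $\Gamma$ be the covariance of $U$ under $B_0$. Then $\Gamma=I$ or $\Gamma=\sum_{j\ge0}(B_0'B_0)^j$. The row sums of $B_0'B_0$ are at most $\delta^2$, so in both cases $\Gamma$ has nonnegative entries and row sums at most 2. Under $B_0$, the variable $W_i$ is standard Normal and independent of $U$. If row $i$ is changed to $y'$, the likelihood ratio for one observation is
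$$
\exp\{W_iy'U-(y'U)^2/2\}\quad\text{in case (a)},\qquad(1-y'\Gamma y)^{1/2}\exp(W_iy'U)\quad\text{in case (b)}.
$$
Let $y_1,y_2$ be independent draws of row $i$ given $\xi_i=1$. The numbers $z_1=y_1'\Gamma y_1$, $z_2=y_2'\Gamma y_2$ and $z=y_1'\Gamma y_2$ are nonnegative and at most $2u\epsilon^2\le1/(50n^{1/2})$. By Gaussian integration, the product of the two likelihood ratios has mean
$$
\{(1-z)^2-z_1z_2\}^{-1/2}\quad\text{in case (a)},\qquad\left(1+\frac{2z+z_1z_2}{1-z_1-z_2-2z}\right)^{1/2}\quad\text{in case (b)}
$$
under $B_0$. Both are at most $\exp(2z+z_1z_2)$. The chi-squared divergence of the conditional law of the sample given $\xi_i=1$ from that given $\xi_i=0$ therefore satisfies
$$
1+\chi^2\le e^{1/2500}\,\mathrm{E}\,e^{2nz}.
$$

Given $y_1$, the vector $\omega=\Gamma y_1/\epsilon$ has entries in $[0,2]$ that sum to at most $2u$. Moreover $2nz$ is the sum of $2n\epsilon^2\omega_j$ over the support of $y_2$. By convexity and Bernoulli's inequality,
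$$
e^{2n\epsilon^2\omega_j}\le1+\frac{\omega_j}{2}(e^{\ell/25}-1)\le1+\frac{\omega_jm_2}{50u^2}.
$$
The average of the right side over the available columns is at most $1+2/(25u)$. The exponential moment of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathrm{E}\,e^{2nz}\le e^{2/25}$ and $\chi^2<1/4$. The total variation distance is then at most $1/4$, so any estimator of $\xi_i$ is wrong with probability at least $3/8$.

Any estimator of $\xi$ thus makes at least $3m_1/8$ errors on average. It makes at most $m_1$ errors, so with probability at least $1/4$ it makes at least $m_1/8$. Since $Bg=\epsilon um_2^{-1/2}\xi$, we may estimate $\xi$ by rescaling $\tilde y$ and rounding to $\{0,1\}^{m_1}$. With probability at least $1/4$,
$$
\|\tilde y-Bg\|^2\ge\frac{m_1}{8}\cdot\frac{\epsilon^2u^2}{4m_2}\ge\frac{\delta^2}{64}.
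$$
The maximum over $\mathcal{B}$ is at least this average probability.
\end{proof}

\begin{lemma}\label{inverse}
If $A_1$ and $A_2$ have the same size and rank, and their nonzero singular values lie in $[2,\sigma]$, then $\|A_1-A_2\|\le5\sigma^2\|f(A_1)-f(A_2)\|$.
\end{lemma}
\begin{proof}
Let $Z_j=(A_j^+)'$, where $+$ denotes the Moore--Penrose inverse. Since $f(1/z)=f(z)$, we have $f(Z_j)=f(A_j)$. Also $\|Z_j\|\le1/2$, so \eqref{fid} gives
$$
\|f(A_1)-f(A_2)\|\ge\{(4/5)^2-(2/5)^2\}\|Z_1-Z_2\|=(12/25)\|Z_1-Z_2\| .
$$
For matrices of equal rank, Wedin (1973) showed that $\|Z_1^+-Z_2^+\|\le\frac{1+\sqrt5}{2}\|Z_1^+\|\,\|Z_2^+\|\,\|Z_1-Z_2\|$. The two inequalities give the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{minimax}(i)]
Set $T=1+\tau$ and take $\kappa\le1/16$. It suffices to prove the bound with $R_n$ replaced by each of the three terms in \eqref{rate}. We write $e_j$ for a coordinate vector of the appropriate length. In Lemma \ref{two}, note that $m_2\ge x/4$, so $\ell\ge\log(1+x/u^2)/4$.

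\emph{The first term.} Let $\Omega_*=I$, $\Theta_*=I$ and $A_*=A_0+B$, where $A_0=4T\sum_{j\le r}e_je_j'\in\mathbb{R}^{p\times q}$. The matrix $B$ will range over a finite set on which $\|B\|\le2T$ and $\rank(A_0+B)\le r$. Then $A_*$ has exactly $r$ nonzero singular values, all in $[2T,6T]$, and $\beta_*=f(A_*)$. Given $\tilde\beta$, let $\tilde B$ minimize $\|f(A_0+B)-\tilde\beta\|$ over the finite set. By Lemma \ref{inverse},
\begin{equation}\label{reduce}
\|\tilde B-B\|\le360\,T^2\|\tilde\beta-\beta_*\| .
\end{equation}

In the sparse model, use Lemma \ref{two}(a) with $u=s-1$, $v=t-1$, $x=\min(q,pu/v)$ and $\delta=\min\{(uv\ell/n)^{1/2}/10,\,2T\}$. By \eqref{condS}, $x\ge suN^\gamma$, $\ell\asymp\log N$ and $u\ell\le n^{1/2}$. Also $m_1\le\lceil p/4\rceil$ and $m_2\le q$, so the matrices in $\mathcal{B}$ can be padded with zeros to size $p$ by $q$. The resulting $\eta_*$ satisfies the sparsity constraints. The vector $(Y,X-A_0Y)$ consists of $(U,W)$ and independent coordinates whose law does not depend on $B$. Hence, for some $B$, with probability at least $1/4$ we have $\|\tilde B-B\|\ge\delta/8\gtrsim\min(a_n,T)$.

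In the reduced rank model, let $m=\max(p,q)$ and $\epsilon=\min\{1/(4n^{1/2}),\,2T/m^{1/2}\}$. For $\xi\in\{-1,1\}^m$, let $B=\epsilon\xi e_1'$ if $p\ge q$, and $B=\epsilon e_1\xi'$ otherwise. Then $A_0+B$ has at most $r$ nonzero columns or at most $r$ nonzero rows. Changing one sign gives Kullback--Leibler divergence $2n\epsilon^2\le1/8$, and so total variation distance at most $1/4$ by Pinsker's inequality. By the counting argument in Lemma \ref{two}, for some $\xi$, at least $m/8$ signs of $\tilde B$ are wrong with probability at least $1/4$. On that event $\|\tilde B-B\|\ge2\epsilon(m/8)^{1/2}\gtrsim\min(a_n,T)$.

In both models, \eqref{reduce} gives the first term.

\emph{The second term.} If $p=1$, this term is dominated by the first, so assume that $p\ge2$. Use Lemma \ref{two}(b) with $u=v=d$ and $\delta=d(\ell/n)^{1/2}/10$. Take $x=\min(p,q)$ in the sparse model and $x=p$ in the reduced rank model. By \eqref{condS} or \eqref{condR}, the hypotheses of the lemma hold, $\delta\asymp b_n$, and $\delta\le\kappa/10\le1/160$. Here $m_1\le m_2\le p/2$.

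Let $\mathcal{I}$ and $\mathcal{J}$ be disjoint subsets of $\{1,\ldots,p\}$ of sizes $m_1$ and $m_2$. Let $F$ be the symmetric matrix with $(\mathcal{I},\mathcal{J})$ block $B$, $(\mathcal{J},\mathcal{I})$ block $B'$, and zeros elsewhere. Regard $g$ also as a vector in $\mathbb{R}^p$ supported on $\mathcal{J}$, so that $e_i'Fg=(Bg)_i$ for $i\in\mathcal{I}$. Take $\Theta_*=I$, $\Omega_*=I-F$ and $A_*=A_0$. The fixed matrix $A_0$, chosen below, has rank $r$ and $\sigma_r(A_0)=T$. Again $(Y,X-A_0Y)$ consists of $(U,W)$ and independent coordinates whose law does not depend on $B$.

Set $P_0=(I+A_0A_0')^{-1}$, $\beta_0=f(A_0)$ and $\rho=\|P_0\|\,\|\beta_0\|$. Since $T\ge1$, we have $\|\beta_0\|=f(T)$ and $\rho\asymp T^{-1-\nu_X}$. With $D=\Delta_*-I$, \eqref{id} gives
\begin{equation}\label{fixed}
\beta_*=\beta_0-P_0D\beta_* .
\end{equation}
We have $\|D\|\le2\delta$, $\|D-F\|\le2\delta^2$ and $\|P_0\|\le1$. It follows that $\|\beta_*-\beta_0\|\le4\delta\|\beta_0\|$ and
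\begin{equation}\label{linear}
\|\beta_*-\beta_0+P_0F\beta_0\|\le\|P_0(D-F)\beta_0\|+\|P_0D(\beta_*-\beta_0)\|\le10\delta^2\rho .
\end{equation}
We will choose $A_0$ and a linear map $\mathcal{L}:\mathbb{R}^{p\times q}\to\mathbb{R}^{\mathcal{I}}$ such that, for all $G$ and $B$,
\begin{equation}\label{readout}
\|\mathcal{L}(G)\|\le\|G\|,\qquad\mathcal{L}(P_0F\beta_0)=\rho Bg .
\end{equation}
By \eqref{linear}, the estimator $\tilde y=-\mathcal{L}(\tilde\beta-\beta_0)/\rho$ then satisfies $\|\tilde y-Bg\|\le\|\tilde\beta-\beta_*\|/\rho+10\delta^2$. Lemma \ref{two} shows that, for some $B$, with probability at least $1/4$,
$$
\|\tilde\beta-\beta_*\|\ge\rho(\delta/8-10\delta^2)\ge\rho\delta/16\asymp b_nT^{-1-\nu_X},
$$
which is the second term.

To obtain \eqref{readout}, it suffices that
\begin{equation}\label{align}
P_0g=\|P_0\|g,\qquad A_0A_0'e_i=T^2e_i\quad(i\in\mathcal{I}).
\end{equation}
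Indeed, the vectors $A_0'e_i/T$ are then orthonormal and $\beta_0A_0'e_i/T=f(T)e_i$, so we may take $\mathcal{L}(G)_i=g'GA_0'e_i/T$. The following cases are exhaustive.
\begin{enumerate}
\item If $r=p$, in either model, take $A_0=T(I_p,0)$. Then \eqref{align} holds.
\item In the sparse model with $p>q$, take $\mathcal{I}=\{1,\ldots,m_1\}$ and $\mathcal{J}=\{q+2-m_2,\ldots,q+1\}$. Let column $j$ of $A_0$ be $Te_j$ for $j\le q+1-m_2$, and $\zeta(e_j-e_{j+1})$ for $q+2-m_2\le j\le q$. The latter columns are linearly independent and orthogonal to the former, so $\sigma_q(A_0)=T$ for large $\zeta$. Each row and column has at most two nonzero entries. Since $A_0'g=0$, \eqref{align} holds.
\item In the reduced rank model with $m_1\le r<p$, let all $r$ nonzero singular values of $A_0$ equal $T$. Choose its column space to contain $e_i$ for $i\in\mathcal{I}$ and to be orthogonal to $g$. Then \eqref{align} holds.
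\item In the reduced rank model with $r<m_1$, again let all $r$ nonzero singular values equal $T$. Choose the column space to contain $g$ and to be supported on $\mathcal{J}$. Then $P_0e_i=e_i$ for $i\in\mathcal{I}$, the vector $A_0'g/T$ has unit length, and $\beta_0A_0'g/T=f(T)g$. So \eqref{readout} holds with $\mathcal{L}(G)_i=e_i'GA_0'g/T$.
\end{enumerate}

\emph{The third term.} If $q=1$, this term is dominated by the first. Otherwise take $\Omega_*=I$ and $\Theta_*=I-F$, where $F$ is constructed as above with $(q,k)$ in place of $(p,d)$. Now $(U,W)$ is a subvector of $Y$. Identity \eqref{id} gives
$$
\beta_*'=\beta_0'+(I+A_0'A_0)^{-1}F\beta_*' .
$$
This is \eqref{fixed} for $A_0'$, with $D=-F$. The preceding argument applies after transposing and reversing the sign of $\tilde y$. The transposed sparse constructions belong to the model because $s,t\ge2$. The resulting lower bound has order $c_nT^{-1-\nu_Y}$.
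\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alberti, G. S., De Vito, E., Lassas, M., Ratti, L., and Santacesaria, M. (2021). Learning the optimal Tikhonov regularizer for inverse problems. arXiv:2106.06513.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732.

Bj\"orck, \AA. (1996). \emph{Numerical Methods for Least Squares Problems}. SIAM.

Cai, T. T., Li, H., Liu, W., and Xie, J. (2013). Covariate-adjusted precision matrix estimation with an application in genetical genomics. \emph{Biometrika}, 100:139--156.

Cai, T. T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106:594--607.

Cai, T. T., Liu, W., and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann. Statist.}, 44:455--488.

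Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.}, 40:2389--2420.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35:2313--2351.

Chu, D., Lin, L., Tan, R. C. E., and Wei, Y. (2011). Condition numbers and perturbation analysis for the Tikhonov regularization of discrete ill-posed problems. \emph{Numer. Linear Algebra Appl.}, 18:87--103.

Cook, R. D., Forzani, L., and Rothman, A. J. (2012). Estimating sufficient reductions of the predictors in abundant high-dimensional regressions. \emph{Ann. Statist.}, 40:353--384.

Cook, R. D., Forzani, L., and Rothman, A. J. (2013). Prediction in abundant high-dimensional linear regression. \emph{Electron. J. Stat.}, 7:3059--3088.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume I, 317--366. North-Holland.

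Devijver, E. and Perthame, E. (2020). Prediction regions through inverse regression. \emph{J. Mach. Learn. Res.}, 21:1--24.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30.

Holler, G. (2021). How many samples are needed to reliably approximate the best linear estimator for a linear inverse problem? arXiv:2107.00215.

Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.}, 5:248--264.

Kwiatkowski, E. and Mandel, J. (2015). Convergence of the square root ensemble Kalman filter in the large ensemble limit. \emph{SIAM/ASA J. Uncertain. Quantif.}, 3:1--17.

Ma, Z., Ma, Z., and Sun, T. (2014). Adaptive estimation in two-way sparse reduced-rank regression. arXiv:1403.1922.

Molstad, A. J. and Rothman, A. J. (2015). Indirect multivariate response linear regression. arXiv:1507.04610. Published in \emph{Biometrika}, 103:595--607, 2016.

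Rothman, A. J., Levina, E., and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. \emph{J. Comput. Graph. Statist.}, 19:947--962.

van de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42:1166--1202.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. \emph{J. Mach. Learn. Res.}, 11:2261--2286.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B}, 76:217--242.

\endgroup
\end{document}
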